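# Recycling Cutting Planes in Maximum Margin Multiple Instance Clustering: An Optimal Bound across CCCP Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Maximum Margin Multiple Instance Clustering (M³IC) is solved by an outer Constrained Concave-Convex Procedure (CCCP) and an inner cutting plane method. Zhang, Wang, Si and Li bounded each inner loop by $\max\{2/\epsilon,8CR^2/\epsilon^2\}$ steps. Faster convex solvers have since appeared, but their guarantees charge each CCCP iteration separately. This paper gives a deterministic method that retains the span of all earlier cuts. On bags of average size $m$, it solves $T$ subproblems in at most $T+18\,T^{2/3}(\min\{m,T\}CR^2/\epsilon)^{1/3}$ steps in total, where a step is one round of products with the data matrix. A complete clustering run therefore takes $O((1+(mCR^2)^{1/3})/\epsilon)$ steps. A matching lower bound is proved for randomized algorithms and bags of at most two instances, and it is attained along actual CCCP trajectories.

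**Index Terms**—Multiple Instance Clustering, Maximum Margin, CCCP, Cutting Plane, Matrix-Vector Complexity

## 1 INTRODUCTION

In multiple instance learning a pattern is a *bag* of *instances*, such as the regions of an image, and only some instances carry the concept of the bag. Multiple instance clustering seeks a partition of unlabeled bags. Zhang, Wang, Si and Li [1] cast it as a maximum margin problem and solved a relaxation with two nested loops. The outer CCCP loop selects a witness in each bag, which yields a convex subproblem. The inner loop solves that subproblem with cutting planes. Their main result [1, Theorem 5] is that one inner loop reaches precision $\epsilon$ within $\max\{2/\epsilon,8CR^2/\epsilon^2\}$ steps. Here $C$ is the regularization constant and $R$ bounds the data.

Much better bounds are now known for one convex problem. Clustering, however, requires a sequence of $T$ such problems, and every witness may change from one to the next. The available guarantee for the sequence is $T$ times the cost of one problem.

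This paper shows that, for bags of bounded size, the correct factor is $T^{2/3}$. There are three results.

1. Any $T$ subproblems can be solved in $T+18\,T^{2/3}(\kappa/\epsilon)^{1/3}$ steps, where $\kappa\le\min\{m,T\}CR^2$ (Theorem 2). For fixed $C,R,m$, the whole nonconvex run takes $O(1/\epsilon)$ steps (Corollary 3). This is the order of the best bound for a *single* classical inner loop.
2. The order $T^{2/3}(\kappa/\epsilon)^{1/3}$ is optimal among all algorithms that access the data through matrix-vector products (Theorem 5).
3. A randomized starting point, which is expensive to compute, lowers the whole run to $O(\epsilon^{-3/5})$ steps (Theorem 4).

The upper bounds concern a modified inner loop. Its steps use as many products as those of [1] and take time linear in the data for a fixed working set, but they solve a larger restricted problem. Section 3.5.2 discusses this tradeoff.

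## 2 RELATED WORKS

### 2.1 Cutting Planes for One Convex Problem

The inner loop of [1] is Kelley's method [2] in the one-slack form of Joachims [3]. Its bound was improved to $O(CR^2/\epsilon)$, plus a logarithmic term, in [4], [5]. Zhang, Saha and Vishwanathan [6] gave examples requiring $\Omega(1/\epsilon)$ cuts. Using Nesterov's smoothing techniques [7], they also obtained a method with $O(\sqrt{CR^2/\epsilon})$ iterations.

Cube-root rates arise when the Frobenius norm of the data is exploited. Liu et al. [8] obtained one for regression. Karmarkar, O'Carroll and Sidford [9] solve Euclidean composite games with $O(\|A\|_F^{2/3}\epsilon^{-2/3})$ products, by storing large components of $A$ as they are discovered. Their work is the closest to ours, and we borrow its idea of charging slow steps to the Frobenius norm. In view of [8], [9], we do not claim the exponent $1/3$ at $T=1$ as new.

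### 2.2 Sequences of Subproblems

The $O(1/\epsilon)$ bound on the number of outer iterations is standard; see [10]. Lou and Hamprecht [11] reuse cutting plane bounds between CCCP iterations, and Krylov subspaces are commonly recycled between linear systems [12]. We know of no earlier worst-case bound that is sublinear in the number of CCCP subproblems. Minimization over past gradients, and its analysis by orthogonality, come from conjugate gradient and subspace methods [13], [14].

### 2.3 Matrix-Vector Lower Bounds

Randomized lower bounds for one linear system appear in [15], [16]. We use the hidden Haar matrix technique of Dereziński, Epperly and Meyer [16]. The trace estimate in Appendix B was suggested by the relation between return times and dimension for unitary evolutions [17].

## 3 THE PROPOSED METHOD

### 3.1 Problem Statement

There are $n$ bags, to be divided into $k\ge2$ clusters. Bag $i$ contains instances $B_{i1},\dots,B_{in_i}\in\mathbb R^d$. All $N=\sum_i n_i$ instances form the rows of a matrix $B$. Put $m=N/n$, and let $R^2\ge\frac{k}{k-1}\max_{ij}\|B_{ij}\|^2$.

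A *step* may compute $k$ products $B^\top y$ and $k$ products $Bv$, and has no other access to the data. A cutting plane step of [1] has this form: it scores instances against $k$ weight vectors and sums instances into the $k$ blocks of a new constraint.

### 3.2 Motivation

When the witnesses change, the old cutting planes cease to be valid, and [1] discards them. Their directions remain useful, since the projection of the data on a direction does not depend on the witnesses. We will show that a subproblem can be slow only if its cuts uncover a large part of the squared norm of the data. If all directions are kept, each part is uncovered only once in the entire run.

### 3.3 Formulation

Write $w=(w_1,\dots,w_k)\in\mathbb R^k\otimes\mathbb R^d$, and define

$$x_{ijp}=\tfrac{k}{k-1}\big(e_p-\tfrac1k\mathbf 1\big)\otimes B_{ij},\qquad \|x_{ijp}\|^2=\tfrac{k}{k-1}\|B_{ij}\|^2\le R^2 .$$

After eliminating the slack variables and dividing by $C$, problem (8) of [1] is to minimize

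$$F(w)=\frac{\|w\|^2}{2C}+\frac1n\sum_{i=1}^n\Big[1-\max_{j,p}\langle x_{ijp},w\rangle\Big]_+ \tag{1}$$

over the balance set

$$W=\{w:\ |\langle w_p-w_q,\bar b\rangle|\le l\ \text{ for all }p,q\},\qquad \bar b=\sum_{i,j}B_{ij}/n_i .$$

### 3.4 M³IC with Recycled Cuts

#### 3.4.1 CCCP Decomposition

At a linearization point $u$, choose in each bag a *witness* $x_i$ that maximizes $\langle x_{ijp},u\rangle$. The subproblem at $u$ is to minimize

$$P(w)=\frac{\|w\|^2}{2C}+\frac1n\sum_i[1-\langle x_i,w\rangle]_+$$

over $W$. We have $P\ge F$ and $P(u)=F(u)$.

An *$\epsilon$-solution* is a point $w\in W$ with $P(w)\le\min_WP+\epsilon$. This is what the inner stopping test of [1] guarantees, with $\epsilon=\epsilon_2$. A point $u\in W$ is *$\eta$-stationary* if it is an $\eta$-solution of its own subproblem.

#### 3.4.2 Relaxation

We allow a cut to have fractional weights $c\in[0,1]^n$. Define

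$$a(c)=\frac1n\sum_ic_ix_i,\qquad \Lambda(w,c)=\frac{\|w\|^2}{2C}+\frac1n\sum_ic_i-\langle a(c),w\rangle ,$$

so that $P=\max_c\Lambda(\cdot,c)$. For $\mu>0$, the smoothing of [7] is

$$P_\mu(w)=\max_{c\in[0,1]^n}\Big\{\Lambda(w,c)-\frac{\mu}{2n}\|c\|^2\Big\},\qquad P_\mu\le P\le P_\mu+\frac\mu2 . \tag{2}$$

The maximizer $c_\mu(w)$ has entries $\min\{1,[1-\langle x_i,w\rangle]_+/\mu\}$. It is a soft version of the most violated constraint, and $\nabla P_\mu(w)=w/C-a(c_\mu(w))$.

#### 3.4.3 Cutting Plane

The method maintains a subspace $V\subseteq\mathbb R^d$ containing $\bar b$. It stores an orthonormal basis of $V$ and the products of $B$ with that basis. On $\mathcal V=\mathbb R^k\otimes V$, the functions $F,P,P_\mu$ and all witnesses can then be evaluated without further products.

Step $s$ of an inner loop finds $w_s\in W\cap\mathcal V$ such that $c_s=c_\mu(w_s)$ satisfies

$$\Lambda(w_s,c_s)\le\min_{v\in W\cap\mathcal V}\Lambda(v,c_s)+\tau_s,\qquad \tau_s=4^{-s}\epsilon . \tag{3}$$

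Here and below, the subscript $s$ indexes steps. The cut $c_s$ joins the working set $\Omega$, and the blocks of $a(c_s)$ join $V$. Termination is certified by the usual cutting plane model

$$M(w)=\max_{c\in\Omega}\Lambda(w,c)\le P(w).$$

#### 3.4.4 Algorithm

Table 1 gives the complete method. The set $\Omega$ is reset for each subproblem, while $V$ is kept.

**TABLE 1. M³IC with Recycled Cuts**

> **Input:** the bags; $C,l,k,\epsilon$; a point $w^0\in W$.
>
> **Initialization (two steps):** let $V$ be spanned by $\bar b$ and the blocks of $w^0$.
>
> **CCCP iterations**, for $t=1,2,\dots$:
> 1. Select the witnesses at $w^{t-1}$. Set $\Omega=\emptyset$, $\bar w=0$, $\mu=\epsilon$.
> 2. **Cutting plane iterations**, for $s=1,2,\dots$:
>    - (a) Find $w_s,c_s$ satisfying (3). If $P(w_s)<P(\bar w)$, set $\bar w=w_s$.
>    - (b) Add $c_s$ to $\Omega$ and the blocks of $a(c_s)$ to $V$. Store the new products.
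>    - (c) Compute the gap $G=P(\bar w)-\min_WM$.
>    - (d) If $G\le\epsilon$, set $w^t=\bar w$ and leave this loop. Otherwise set $\mu=2^j\epsilon$, where the integer $j\ge0$ satisfies $\mu<G\le2\mu$.
> 3. If $F(w^t)\ge F(w^{t-1})-\epsilon$, return $w^{t-1}$.
>
> **Cluster assignment:** each bag receives the label $p$ of its witness.

### 3.5 Discussion

#### 3.5.1 Properties

Proposition 1 gives the cost of a step, and Theorem 2 bounds the number of steps. The two results after them concern a complete run.

**Proposition 1:** Let $r=\dim\mathcal V$ after step $s$. Line (a) takes $n\cdot\mathrm{poly}(r,k,s,\log(2+CR^2+1/\epsilon))$ operations. Line (b) takes $O(k\,\mathrm{nnz}(B)+kN+(r+k)d)$ operations. Line (c) is a quadratic program whose size depends only on $r,k,s$.

**Proof:** Line (b) consists of the products and an orthogonalization. In line (c), all normals lie in $\mathcal V$, so the minimizer does too.

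For line (a), the minimizer $w^\circ$ of $P_\mu$ on $W\cap\mathcal V$ lies in the ball $\|w\|^2\le2C$. It satisfies (3) with zero error, because $P_\mu$ and $\Lambda(\cdot,c_\mu(w^\circ))$ have the same gradient at $w^\circ$. In the variable $w/\sqrt C$, the function $P_\mu$ is 1-strongly convex. In the same variable, the error in (3) is Lipschitz on the ball, with a constant polynomially bounded in $CR^2$ and $1/\epsilon$. It therefore suffices to minimize $P_\mu$ to $O(s+\log(2+CR^2+1/\epsilon))$ digits. The ellipsoid method does this, at $O(nr)$ operations per evaluation. ∎

For a sequence of $T$ subproblems, define

$$\kappa=\frac{Ck}{(k-1)n}\sum_{(i,j)\text{ ever used as a witness}}\|B_{ij}\|^2\ \le\ \min\{m,T\}\,CR^2 .$$

Let $\bar\kappa\le mCR^2$ be the same expression summed over all instances.

**Theorem 2:** Run the inner loop of Table 1 on any $T$ subproblems in succession, starting from any $V\ni\bar b$. The witnesses may be chosen adaptively. The loop returns an $\epsilon$-solution of every subproblem, and the total number of steps is at most

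$$T+18\,T^{2/3}(\kappa/\epsilon)^{1/3}.$$

**Proof:** See Appendix A. ∎

The method needs to know neither $T$ nor $\kappa$. A linearization point outside $\mathcal V$ costs one extra step to score. Hence the random restarts used in [1] can all share one subspace and one bound.

**Corollary 3:** For $\epsilon\le1$, Table 1 returns a $2\epsilon$-stationary point $u$ with $F(u)\le F(w^0)$ after at most $(5+38\kappa^{1/3})/\epsilon$ steps.

**Proof:** Suppose the run has $T$ iterations. We have $F(w^1)\le P(0)=1$, and iterations $2,\dots,T-1$ each lower $F\ge0$ by more than $\epsilon$. Thus $T\le2+1/\epsilon\le3/\epsilon$, and Theorem 2 gives the count. For the last subproblem,

$$P(w^{T-1})=F(w^{T-1})\le F(w^T)+\epsilon\le\min_WP+2\epsilon .\qquad∎$$

**Theorem 4:** Let $\bar\kappa\ge\epsilon$. There is a randomized initialization with the following property. With probability at least $2/3$, the whole computation takes $O((\bar\kappa/\epsilon)^{3/5})$ steps and returns a $2\epsilon$-stationary point $u$ with

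$$F(u)\le\min_WF+O(\bar\kappa^{2/5}\epsilon^{3/5}).$$

The initialization uses a grid search in dimension $O(k(\bar\kappa/\epsilon)^{3/5})$, and so takes exponential time.

**Proof:** Put $h=1+\lceil(\bar\kappa/\epsilon)^{3/5}\rceil$. Let $V$ be spanned by $\bar b$ and by $B^\top y$ for $2h+1$ independent standard Gaussian vectors $y$. By [18, Theorem 10.6], with target rank $h$ and oversampling $h+1$, the projector $\Pi_V$ satisfies

$$\mathbb E\|B(I-\Pi_V)\|\le2\sigma_{h+1}(B)+\frac{\mathrm e\sqrt{2h+1}}{h+1}\|B\|_F\le\frac{6\|B\|_F}{\sqrt h}.$$

If $2h+1>\min\{N,d\}$, the left side is zero. With probability at least $2/3$, the norm is at most $18\|B\|_F/\sqrt h$. Assume this event.

For any witnesses and any $c$, the blocks of $a(c)$ are the rows of $Y^\top B/n$ for a matrix $Y$ with $\|Y\|_F^2\le nk/(k-1)$. Hence the component $g$ of $a(c)$ orthogonal to $\mathcal V$ satisfies $C\|g\|^2\le\eta:=324\bar\kappa/h$.

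Write $v\in W$ as $v'+v^\perp$, with $v'\in\mathcal V$ and $v^\perp\perp\mathcal V$. Since $\bar b\in V$, we have $v'\in W$. Moreover,

$$\Lambda(v,c)=\Lambda(v',c)+\frac{\|v^\perp\|^2}{2C}-\langle g,v\rangle\ \ge\ \Lambda(v',c)-\frac C2\|g\|^2 . \tag{4}$$

By the minimax theorem, some $c$ has $\min_{W\cap\mathcal V}\Lambda(\cdot,c)=\min_{W\cap\mathcal V}P$. So (4) gives $\min_{W\cap\mathcal V}P\le\min_WP+\eta/2$. Applying this to the subproblem at a global minimizer of $F$ gives

$$\min_{W\cap\mathcal V}F\le\min_WF+\eta/2 .$$

A grid search in $W\cap\mathcal V\cap\{\|w\|^2\le2C\}$ finds a point $w^0$ whose value is within $\epsilon$ of the left side, without further products. Table 1 then stops after $T\le2+\eta/(2\epsilon)=O((\bar\kappa/\epsilon)^{2/5})$ iterations. Add the $O(h)$ initial steps to the bound of Theorem 2. ∎

#### 3.5.2 Relationship with Prior Work

Table 2 compares the leading terms. Its last column uses $T=O(1/\epsilon)$, with $C,R,m$ fixed.

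**TABLE 2. Number of steps**

| Method | $T$ subproblems | Whole run |
|---|---|---|
| [1, Theorem 5] | $T\,CR^2/\epsilon^2$ | $\epsilon^{-3}$ |
| Improved analysis [4], [5] | $T\,CR^2/\epsilon$ | $\epsilon^{-2}$ |
| Smoothing [6] | $T(CR^2/\epsilon)^{1/2}$ | $\epsilon^{-3/2}$ |
| A cube-root solver for each subproblem, cf. [8], [9] | $T(CR^2/\epsilon)^{1/3}$ | $\epsilon^{-4/3}$ |
| Theorem 2 | $T^{2/3}(\min\{m,T\}CR^2/\epsilon)^{1/3}$ | $\epsilon^{-1}$ |

When $T>m$, the gain over the fourth row is a factor $(T/m)^{1/3}$.

As in [9], these counts measure products, and computation on stored projections is additional. Our restricted problem has one term per bag, whereas the quadratic program of [1] does not. Our products also involve all $N$ instances, while an inner step of [1] needs only the $n$ witnesses. By Proposition 1, the products dominate the running time for dense data when $n$ and $d$ are large compared with a polynomial in the step count. We claim no speedup in every regime. Methods that sample individual bags have a different cost model.

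## 4 WORST-CASE DATASETS

### 4.1 The Lower Bound

**Theorem 5:** There is an absolute constant $c_0>0$ such that the following holds for $k=2$, $CR^2\ge16$, $\epsilon\le c_0$ and $1\le T\le c_0CR^2/\epsilon$.

(a) There are $T$ linearization points, a value of $l$, and a distribution of datasets with norm bound $R$ and all $n_i\le2$, with this property. Any randomized algorithm that finds $\epsilon$-solutions of all $T$ subproblems with probability at least $2/3$ needs at least

$$c_0\,T^{2/3}(CR^2/\epsilon)^{1/3}$$

steps, even if it knows all the linearization points in advance.

(b) Suppose also that $T\le c_0\min\{1/\epsilon,\sqrt{CR^2/\epsilon}\}$. Then the same bound holds, for a suitable distribution and a given $w^0$, when each $w^t$ must be an $\epsilon$-solution of the subproblem at $w^{t-1}$. Every such sequence satisfies $F(w^t)<F(w^{t-1})-\epsilon$ for $t\le T$.

Here $\kappa\le2CR^2$, so Theorem 2 is optimal up to a constant factor. For $CR^2\ge1/\epsilon$, part (b) allows $T=\lfloor c_0/\epsilon\rfloor$. In that range, Corollary 3 is optimal among implementations of CCCP that use the outer loop of Table 1 from a given starting point.

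The proof encodes one linear system in each subproblem. It uses the following lemma, proved in Appendix B.

**Lemma 6:** Let $L\ge128$ be an integer, $r=800TL$ and $\rho=\sqrt{1-1/L}$. Let $U$ be a Haar unitary on $\mathbb C^r$, and let $\Pi$ project onto the first $T$ coordinates. Put

$$A=I-\rho(I-\Pi)U,\qquad x^t=A^{-1}e_t\quad(1\le t\le T).$$

Then $\|A^{-1}\Pi\|\le\sqrt L$. Any algorithm that, with probability at least $2/3$, finds all the $x^t$ to within distance $\sqrt L/10$ needs at least $TL/256$ products with $U$ or $U^*$.

### 4.2 Construction

For $k=2$, put $z_{ij}=\sqrt{2C}B_{ij}$ and use the variable $(w_1-w_2)/\sqrt{2C}$, again called $w$. The component $w_1+w_2$ only adds a nonnegative term and may be dropped. Then (1) becomes

$$F(w)=\tfrac12\|w\|^2+\frac1n\sum_i\Big[1-\max_j|\langle z_{ij},w\rangle|\Big]_+,\qquad \|z_{ij}\|^2\le CR^2 .$$

A witness is an instance together with a sign.

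Take $L=\lfloor(c_1CR^2/(\epsilon T))^{1/3}\rfloor$ for a small absolute constant $c_1$. Choose $c_0$ much smaller than $c_1$, so that in particular $L\ge128$. Define

$$\gamma=10^4\epsilon,\qquad \beta^2=\frac{\gamma}{192L},\qquad \hat A=\big(\Pi+\sqrt L(I-\Pi)\big)A .$$

Since $\|A^{-1}\|\le(1-\rho)^{-1}\le2L$, we have

$$\hat Ax^t=e_t,\qquad\|\hat A\|\le2\sqrt L,\qquad\|\hat A^{-1}\|\le3\sqrt L . \tag{5}$$

Identify $\mathbb C^r$ with $\mathbb R^{2r}$. Use coordinates $(\theta,y,x)\in\mathbb R\times\mathbb R^T\times\mathbb R^{2r}$, where $w=(\theta/\sqrt2,\alpha y,\beta x)$. Take $\alpha=1$ in part (a) and $\alpha^2=\gamma/2$ in part (b). An instance is specified by a linear form $\varphi(\theta,y,x)$, its score being $\theta-\varphi$. Bags are replicated to obtain the following proportions.

**Load bags.** One eighth of the bags are indexed uniformly by $\omega\in\{\pm1\}^{2r}$. Write $\omega_t=\langle\omega,e_t\rangle$ and $\pi_t=\omega_1\cdots\omega_t$, with $\pi_0=1$. Bag $\omega$ has the two forms $\gamma(\langle\omega,\hat Ax\rangle\mp h_\omega)$, where

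$$h_\omega=\theta+\sum_{j=1}^T\omega_jy_j\ \text{ in (a)},\qquad h_\omega=\theta+\sum_{j=1}^T(\pi_j-\pi_{j-1})y_j\ \text{ in (b)}.$$

**Counter bags.** These occur only in (b). Put $y_0=\theta$. For each $1\le j\le T$ there are four types of bag, each of proportion $1/(32T)$. Their forms are $32T\gamma$ times

$$\{y_j\},\qquad\{-y_j\},\qquad\{4(y_j-\theta)\},\qquad\{3\theta,\ 4\theta-2y_{j-1}-2y_j\}.$$

The hypothesis of (b) ensures $160T\gamma\le1/2$.

**Anchor bags.** The remaining bags, at least three quarters, have the single form $0$.

The coefficient of $\theta$ in every score lies in $[1/2,3/2]$, so it contributes at most $9/2$ to $\|z_{ij}\|^2$. The $x$ coordinates contribute at most $8Lr\gamma^2/\beta^2=O(\epsilon TL^3)$. The $y$ coordinates contribute $O(\epsilon^2T)$ in (a) and $O(\epsilon T^2)$ in (b). For small $c_1,c_0$, the total is at most $CR^2$. Choose $l$, independently of $U$, so large that $W$ contains all the reference points below.

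Two estimates are used in both parts. First, suppose all witnesses have positive sign. The slope of $P$ in $\theta$ is at most $\frac12-\frac34$ for $\theta<1$, and at least $\frac12-\frac14\cdot\frac32$ for $\theta>1$. Hence

$$P(\theta,y,x)\ge P(1,y,x)+|\theta-1|/8 . \tag{6}$$

Second, put $v=\hat Ax-e_t$. Khintchine's inequality $\mathbb E|\langle\omega,v\rangle|\ge\|v\|/\sqrt3$ gives $\mathbb E[\langle\omega,v\rangle]_+\ge\|v\|/4$. By (5) and $\|x^t\|\le\sqrt L$, we also have $\langle x^t,x-x^t\rangle\ge-3L\|v\|$. Therefore

$$\frac{\beta^2}2\|x\|^2+\frac\gamma8\,\mathbb E[\langle\omega,v\rangle]_+\ \ge\ \frac{\beta^2}2\|x^t\|^2+\frac\gamma{64}\|v\| . \tag{7}$$

We will show that every $\epsilon$-solution of subproblem $t$ satisfies

$$\gamma\|\hat Ax-e_t\|\le128\epsilon . \tag{8}$$

By (5), this implies $\|x-x^t\|\le\sqrt L/10$. Each product with $B$ or $B^\top$ can be simulated by one product with $U$ or $U^*$, and a step uses at most four. Lemma 6 then forces $TL/1024$ steps, which gives the stated bound.

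### 4.3 Prescribed Linearization Points

**Proof of Theorem 5(a):** Linearize at $(\theta,y,x)=(1,2e_t,0)$. There $h_\omega=1+2\omega_t$ has sign $\omega_t$. All witnesses have positive sign, and the witness of load bag $\omega$ has the form $\gamma(\langle\omega,\hat Ax\rangle-\omega_th_\omega)$. From (6), (7) and $\mathbb E|\sum_j\omega_jy_j|\le\|y\|$,

$$P(\theta,y,x)-P(1,0,x^t)\ \ge\ \frac\gamma{64}\|v\|+\frac{\|y\|^2}2-\frac\gamma8\|y\|\ \ge\ \frac\gamma{64}\|v\|-\frac{\gamma^2}{128}.$$

For small $c_0$ we have $\gamma^2/128\le\epsilon$, and (8) follows. ∎

### 4.4 CCCP Trajectories

**Proof of Theorem 5(b):** Let $y^t$ consist of $t$ ones followed by zeros, and put $x^0=e_0=0$. Let $w_*^t$ have coordinates $(1,y^t,x^t)$, and define

$$\Delta_t(w)=|\theta-1|+\gamma\|y-y^t\|_1+\gamma\|\hat Ax-e_t\| .$$

Start at $w^0=w_*^0$. We prove by induction that $\Delta_t(w^t)\le128\epsilon$, which includes (8). Assume this for $t-1$.

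*The witnesses.* At $w^{t-1}$, both $|\theta-1|$ and $\|y-y^{t-1}\|_1$ are at most $1/64$. All anchor and counter scores are positive. The two-instance counter bag $j$ selects its second form exactly when $y_{j-1}+y_j>\theta/2$, that is, when $j\le t$.

Also, $h_\omega$ has sign $\pi_{t-1}$. Hence load bag $\omega$ selects the form $\gamma(\langle\omega,\hat Ax\rangle-\pi_{t-1}h_\omega)$ with positive sign whenever $\theta-\gamma\langle\omega,\hat Ax\rangle>0$. Call the other load bags *exceptional*. They satisfy $\gamma\langle\omega,\hat Ax-e_{t-1}\rangle\ge1/2$. By Chebyshev's inequality, they form at most a fraction $(256\epsilon)^2$ of the load bags.

*The regular objective.* Let $P^\circ$ be the objective obtained by giving the exceptional bags the regular witness too. At $\theta=1$, the counter bags contribute $\gamma\Phi(y)$, where

$$\Phi(y)=\sum_{j=1}^T\big(|y_j|+4[y_j-1]_+\big)+\sum_{j=1}^t[4-2y_{j-1}-2y_j]_++3(T-t).$$

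Dropping the positive parts in the second sum gives a separable minorant that is exact at $y^t$. Its $j$-th term is $|y_j|+4[y_j-1]_+-b_jy_j$, where $b_j$ equals $4$, $2$ or $0$ according as $j<t$, $j=t$ or $j>t$. Each term grows with slope at least one on both sides of $y_j^t$. Thus

$$\Phi(y)\ge\Phi(y^t)+\|y-y^t\|_1 .$$

Relative to its value at $y^t$, the regularizer in $y$ falls by at most $\frac\gamma2\|y-y^t\|_1$. Moreover, $\pi_{t-1}h_\omega(1,y)$ differs from $\pi_{t-1}\pi_t=\omega_t$ by at most $2\|y-y^t\|_1$. Replacing it by $\omega_t$ changes the load term by at most $\frac\gamma4\|y-y^t\|_1$. Combining these facts with (6) and (7) gives

$$P^\circ(w)\ge P^\circ(w_*^t)+\Delta_t(w)/64 .$$

*The exceptional bags.* Between $w_*^t$ and $w$, either score of load bag $\omega$ changes by at most

$$2|\theta-1|+2\gamma\|y-y^t\|_1+\gamma|\langle\omega,\hat Ax-e_t\rangle| .$$

The root mean square of this quantity over $\omega$ is at most $2\Delta_t(w)$. By Cauchy–Schwarz, $P-P^\circ$ changes between the two points by at most $\frac18\cdot2\cdot256\epsilon\cdot2\Delta_t(w)\le\Delta_t(w)/128$. Therefore

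$$P(w)\ge P(w_*^t)+\Delta_t(w)/128 . \tag{9}$$

Every $\epsilon$-solution thus has $\Delta_t\le128\epsilon$, completing the induction.

Finally, $\Delta_t(w^{t-1})\ge63\gamma/64$. So (9) gives $F(w^{t-1})\ge\min_WP+76\epsilon$, whereas $F(w^t)\le\min_WP+\epsilon$. ∎

## 5 CONCLUSIONS

Keeping the span of earlier cuts lets all CCCP subproblems of M³IC draw on a single budget, the squared Frobenius norm of the data. For bags of bounded size, $T$ subproblems take $\Theta(T^{2/3}(CR^2/\epsilon)^{1/3})$ steps throughout the range of Theorem 5. The lower bound applies to algorithms that solve these subproblems. The optimal cost of reaching a stationary point by any route remains open, and Theorem 4 gives an upper bound for it.

## APPENDIX A: PROOF OF THE CONVERGENCE RATE

**Proof of Theorem 2:** We analyze one step, then one value of $\mu$, and then the full sequence.

*One step.* Let $\mathcal V_s$ and $\mathcal V_{s+1}$ be the subspaces before and after step $s$. Let $Q_s$ project onto $\mathcal V_{s+1}\cap\mathcal V_s^\perp$, and put

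$$g_s=Q_s\,a(c_s),\qquad E_s=\frac Cn\sum_i\|Q_sx_i\|^2 .$$

Thus $g_s$ is the component of $a(c_s)$ orthogonal to $\mathcal V_s$. Jensen's inequality gives $C\|g_s\|^2\le E_s$.

Each $Q_s$ has the form $I\otimes Q_s'$. The projectors $Q_s'$ are mutually orthogonal over all steps of all subproblems. Also,

$$E_s\le\frac{Ck}{(k-1)n}\sum\|Q_s'B_{ij}\|^2,$$

where the sum runs over the instances ever used as witnesses. Consequently,

$$\sum_{\text{all steps}}E_s\le\kappa . \tag{10}$$

The decomposition (4), together with (2) and (3), gives for every $v\in W$

$$P_\mu(w_s)-\Lambda(v,c_s)-\tau_s\le\min\{\langle g_s,v\rangle,\ E_s/2\}. \tag{11}$$

Next, $P_\mu(v)-P_\mu(w_s)\ge\Lambda(v,c_s)-\Lambda(w_s,c_s)$ by (2). So (3) implies

$$P_\mu(w_s)\le\min_{W\cap\mathcal V_s}P_\mu+\tau_s . \tag{12}$$

The line $w_s+\mathbb Rg_s$ lies in $W\cap\mathcal V_{s+1}$, since the blocks of $g_s$ are orthogonal to $\bar b$. Along it, the derivative of $P_\mu$ at $w_s$ is $-\|g_s\|^2$. This derivative has Lipschitz constant at most

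$$\frac{\|g_s\|^2}C+\frac1{n\mu}\sum_i\langle x_i,g_s\rangle^2\le\frac{\|g_s\|^2}C\Big(1+\frac{E_s}\mu\Big).$$

If the next step uses the same $\mu$, minimizing along the line and applying (12) yields

$$P_\mu(w_{s+1})\le P_\mu(w_s)-\frac{C\|g_s\|^2}{2(1+E_s/\mu)}+\tau_{s+1}. \tag{13}$$

*One phase.* The gap $G$ never increases within a subproblem. The steps $s\ge2$ therefore split into consecutive *phases*, each with a fixed $\mu=2^j\epsilon$. Consider a phase containing steps $s_0,\dots,s_0+h+1$, with $h\ge1$. Let $\bar w_0$ be the value of $\bar w$ at its start. Let $M$ be the model after step $s_0+h$, with minimizer $v^*$ on $W$ and minimum $M^*$.

The gap at that time still exceeds $\mu$. By (2),

$$P_\mu(w_s)-M^*>\mu/2\qquad(s_0\le s\le s_0+h). \tag{14}$$

The gap at the start of the phase was at most $2\mu$, so $P(\bar w_0)-M^*\le2\mu$. Since $M\le P$ and $M$ is $1/C$-strongly convex, $\|v^*-\bar w_0\|^2\le4C\mu$.

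For $s_0\le s<s_0+h$, apply (11) at $v^*$. Using (14), $\Lambda(v^*,c_s)\le M^*$ and $\tau_s\le\mu/16$, we get

$$\langle g_s,v^*\rangle>7\mu/16,\qquad E_s>7\mu/8 .$$

Put $\nu_s=\langle g_s,v^*\rangle/\|g_s\|$. The vectors $g_s$ are orthogonal to one another and to $\bar w_0$. Bessel's inequality gives $\sum_s\nu_s^2\le4C\mu$.

Since $1+E_s/\mu\le15E_s/(7\mu)$, the subtracted term in (13) is at least $C\mu^3/(23\nu_s^2E_s)$. Sum (13) over these $h$ steps. By (12), (14) and $\sum_{s\ge2}\tau_s=\epsilon/12$,

$$\sum_s\frac{C\mu^3}{23\,\nu_s^2E_s}\le2\mu-\frac\mu2+\frac\mu{12}=\frac{19\mu}{12}.$$

Hölder's inequality now gives

$$h^3\le\Big(\sum_s\nu_s^2\Big)\Big(\sum_sE_s\Big)\Big(\sum_s\frac1{\nu_s^2E_s}\Big)\le\frac{146}\mu\sum_sE_s .$$

By (10), each phase is finite. If $E^{(j)}$ is the sum of $E_s$ over phase $j$, that phase has at most $2+(146E^{(j)}/(2^j\epsilon))^{1/3}$ steps.

*One subproblem.* Let $E$ be the sum of $E_s$ over the subproblem. After its first step, (2) and (11) give $G\le3\epsilon/4+E/2$. If the loop continues, then $\epsilon<G<2E$. The number $J$ of phases therefore satisfies

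$$2J\le2\big(1+\log_2(2E/\epsilon)\big)\le6(E/\epsilon)^{1/3}.$$

Another application of Hölder's inequality gives

$$\sum_j\Big(\frac{146E^{(j)}}{2^j\epsilon}\Big)^{1/3}\le\Big(\frac{146E}\epsilon\Big)^{1/3}\Big(\sum_{j\ge0}2^{-j/2}\Big)^{2/3}\le12\Big(\frac E\epsilon\Big)^{1/3}.$$

The subproblem thus takes at most $1+18(E/\epsilon)^{1/3}$ steps. Its output is an $\epsilon$-solution because $M\le P$.

*All subproblems.* By (10), the $T$ values of $E$ sum to at most $\kappa$. By concavity, their cube roots sum to at most $T^{2/3}\kappa^{1/3}$. ∎

## APPENDIX B: PROOF OF THE LINEAR SYSTEM BOUND

**Proof of Lemma 6:** Put $X=A^{-1}\Pi$. If $b\in\operatorname{ran}\Pi$ and $x=A^{-1}b$, then $x=b+\rho(I-\Pi)Ux$ is an orthogonal sum. Hence $\|x\|^2\le\|b\|^2+\rho^2\|x\|^2$, which proves $\|X\|\le\sqrt L$.

*The solutions are large.* Let $Y=(I-\rho U)^{-1}=\sum_{j\ge0}\rho^jU^j$. From $AY=I+\Pi(Y-I)$ we obtain

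$$Y\Pi=X+X\,\Pi(Y-I)\Pi . \tag{15}$$

The law of $U$ is invariant under multiplication by unit scalars, so distinct powers of $U$ are orthogonal in expectation. In particular, $\mathbb E\|Y\Pi\|_F^2=TL$.

For $j\ge1$, the law of $U^j$ is invariant under unitary conjugation. Its off-diagonal entries therefore have second moment at most $1/(r-1)$. Its diagonal entries have second moment $(r+\mathbb E|\operatorname{tr}U^j|^2)/(r(r+1))$. Since $\mathbb E|\operatorname{tr}U^j|^2=\min\{j,r\}$ by [19], both moments are at most $2/r$. Thus

$$\mathbb E\|\Pi(Y-I)\Pi\|_F^2\le2LT^2/r=T/400 .$$

Minkowski's inequality applied to (15) gives

$$\mathbb E\|X\|_F^2\ge(1-\tfrac1{20})^2\,TL\ge0.9\,TL . \tag{16}$$

*Their conditional mean is small.* Fix the random choices of an algorithm that makes at most $q$ products. Its transcript $\mathcal T$ determines $U$ on a subspace $D$ of dimension at most $q$, since an answer $U^*y=x$ says that $Ux=y$. Write $U=U_0+U_1$, where $U_0=U\Pi_D$.

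Given $\mathcal T$, the matrix $U$ is uniform among the unitaries that agree with $U_0$ on $D$. This follows by induction over the queries: conditioning a Haar isometry on one image or preimage leaves a Haar isometry between the orthogonal complements (compare [16]).

The conditional law is therefore invariant under $U_1\mapsto\zeta U_1$ for $|\zeta|=1$. The matrix $(I-\rho(I-\Pi)(U_0+\zeta U_1))^{-1}$ is analytic in $\zeta$ on a neighborhood of the closed unit disc. Averaging over the circle gives

$$H:=\mathbb E[A^{-1}\mid\mathcal T]=(I-K)^{-1},\qquad K=\rho(I-\Pi)U_0 .$$

The same argument with no queries gives $\mathbb EH=\mathbb EA^{-1}=I$.

Since $\Pi K=0$ and $\|K\|\le1$, we have $I-KK^*\succeq\Pi$. Hence

$$H+H^*-I=H(I-KK^*)H^*\succeq H\Pi H^* .$$

The space $\operatorname{ran}\Pi+\operatorname{ran}K+\operatorname{ran}K^*$ has dimension at most $T+2q$. It reduces $H$, and $H$ is the identity on its complement. Taking traces on this space gives

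$$\|H\Pi\|_F^2\le T+2q+2\operatorname{Re}\operatorname{tr}(H-I).$$

Therefore $\mathbb E\|H\Pi\|_F^2\le T+2q$.

*Conclusion.* Project each output onto the ball of radius $\sqrt L$, which does not increase its error. Let $\hat X$ have these vectors as its first $T$ columns and zeros elsewhere. It is determined by the transcript and the random choices, so

$$\mathbb E\operatorname{Re}\langle\hat X,X\rangle=\mathbb E\operatorname{Re}\langle\hat X,H\Pi\rangle\le\sqrt{TL(T+2q)} .$$

On success, $\operatorname{Re}\langle\hat X,X\rangle\ge\|X\|_F^2-TL/10$. In every case it is at least $\|X\|_F^2-2TL$. By (16), its expectation is at least $(0.9-0.1-\frac23)TL\ge TL/8$. Thus $T+2q\ge TL/64$, and $L\ge128$ gives $q\ge TL/256$. ∎

## REFERENCES

[1] D. Zhang, F. Wang, L. Si and T. Li. Maximum margin multiple instance clustering with applications to image and text clustering. IEEE Transactions on Neural Networks, 22(5), 2011.

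[2] J. E. Kelley. The cutting-plane method for solving convex programs. Journal of the SIAM, 8(4), 1960.

[3] T. Joachims. Training linear SVMs in linear time. KDD, 2006.

[4] T. Joachims, T. Finley and C.-N. Yu. Cutting-plane training of structural SVMs. Machine Learning, 77, 2009.

[5] C. H. Teo, S. V. N. Vishwanathan, A. Smola and Q. V. Le. Bundle methods for regularized risk minimization. Journal of Machine Learning Research, 11, 2010.

[6] X. Zhang, A. Saha and S. V. N. Vishwanathan. Lower bounds on rate of convergence of cutting plane methods. NIPS, 2010. See also arXiv:0909.1334.

[7] Y. Nesterov. Smooth minimization of non-smooth functions. Mathematical Programming, 103, 2005.

[8] Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

[9] I. Karmarkar, L. O'Carroll and A. Sidford. Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426, 2025.

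[10] A. Yurtsever and S. Sra. CCCP is Frank-Wolfe in disguise. arXiv:2206.12014, 2022.

[11] X. Lou and F. Hamprecht. Structured learning from partial annotations. ICML, 2012.

[12] F. de Roos and P. Hennig. Krylov subspace recycling for fast iterative least-squares in machine learning. arXiv:1706.00241, 2017.

[13] A. Nemirovski and D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

[14] G. Narkiss and M. Zibulevsky. Sequential subspace optimization method for large-scale unconstrained problems. Technical report, Technion, 2005.

[15] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[16] M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[17] F. A. Grünbaum, L. Velázquez, A. H. Werner and R. F. Werner. Recurrence for discrete time unitary evolutions. Communications in Mathematical Physics, 320, 2013.

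[18] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. SIAM Review, 53(2), 2011.

[19] P. Diaconis and S. N. Evans. Linear functionals of eigenvalues of random matrices. Transactions of the American Mathematical Society, 353, 2001.
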